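# Damping Smoothness Sets the Connectivity Needed for Coherence: Sharp Bounds under Band-Limited Disturbances and Linearized Power Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and You showed that the frequencies of a power network with nonlinear damping follow a scalar blended dynamics. Their limiting error is $O(\sqrt{n/\lambda})$, where $n$ is the inertia-weighted network size and $\lambda$ is the algebraic connectivity, assumed large. This paper determines how far that bound can be improved for disturbances of fixed amplitude and bandwidth, under linearized power flows.

Under their damping assumption it cannot be improved, even if every bus receives the same sinusoid. Under stronger assumptions it can, by an amount that depends on the smoothness of the damping curves. The connectivity needed to guarantee a small fixed error on every network has exact order $n^{1/s}$ for curves with $s$ bounded derivatives, $\log^2 n$ for curves uniformly analytic in a strip, and $\log n$ for linear curves. For slopes of bounded variation, which include dead bands and saturations, the order is $n^{2/3}$. The lower bounds come from networks that focus the harmonics generated by the damping onto single buses. The polynomial lower bounds on connectivity also hold under sinusoidal power flows.

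## List of Symbols

| Symbol | Meaning |
|---|---|
| $\theta_i,\ \omega_i,\ \omega_b$ | Bus angle, bus frequency, blended frequency |
| $M_i,\ F_i,\ u_i$ | Inertia; damping curve and disturbance per unit inertia |
| $L_B,\ A$ | Laplacian of the line weights $B_{ij}$; $A=M^{-1}L_B$ |
| $N,\ n,\ \ell$ | Number of buses; upper bound on $\sum_iM_i/\min_iM_i$; $\ell=\ln n$ |
| $\lambda$ | Lower bound on the second eigenvalue $\lambda_2$ of $A$ |
| $\mu,\ L$ | Bounds on the damping slopes |

## 1 Introduction

Coherent machines are routinely replaced by one equivalent machine [2], so it is important to know how strong the interconnection must be for this to be accurate at every bus. Liu, Liu and You [1] addressed this for heterogeneous nonlinear damping, using the blended dynamics of [3]. Their limiting error bound has order $\sqrt{n/\lambda}$. It therefore certifies a fixed tolerance only if connectivity grows linearly with network size.

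For disturbances of unrestricted frequency, the exponent of $\lambda$ is explained by ordinary resonance; see the sharp bounds for forced oscillators reviewed and extended in [4]. That mechanism needs a disturbance whose frequency rises with the coupling strength.

For slow disturbances, linear theory suggests that much more is true. Min, Pates and Mallada [5] bound the incoherent part of the transfer matrix at a fixed frequency by $O(1/\lambda)$ in spectral norm. For a bounded sinusoid at each of $n$ equal buses, this gives $O(\sqrt n/\lambda)$. Linear response studies similarly separate a homogeneous low-frequency regime from a resonant regime in which particular buses are vulnerable [6]. Remark 3 of [1] observes that low-frequency coherence agrees qualitatively with the nonlinear theory. These works do not say whether the better rates survive nonlinear damping.

We answer this question with matching upper and lower bounds for band-limited disturbances and linearized flows.

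**Optimality of the known bound:** Under the damping assumption of [1], the order $\sqrt{n/\lambda}$ is attained whenever $\lambda$ exceeds a constant multiple of $\log^2n$. The example has equal inertias and one sinusoid common to all buses.

**Exact dependence on smoothness:** The required connectivity has order $n^{1/s}$ for $C^s$ curves, $n^{2/3}$ for slopes of bounded variation, $\log^2n$ for analytic curves and $\log n$ for linear curves. For the $\tanh$-type curves simulated in [1], the error bound improves from $\sqrt{n/\lambda}$ to $(\log n)/\lambda$ once $\lambda$ exceeds a constant multiple of $\log^2 n$.

Several tools are borrowed. Our comparison estimate uses an energy function with a cross term, as in [1]. Iteration on shrinking complex strips comes from the theory of averaging and slow manifolds [7, 8]; we also vary the spatial norm at each step, which gives the sharp dependence on $n$. The weak end links of our network adapt a state-transfer design for spin chains [9], and one example uses Gremban's double cover of a diagonally dominant matrix [10].

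Sections 2 and 3 set up the problem. Section 4 constructs the extremal network, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Averages, inner products and norms are weighted by inertia:
$$\bar x=\frac{\sum_iM_ix_i}{\sum_iM_i},\qquad \langle x,y\rangle=\overline{xy},\qquad \|x\|_p=\big(\overline{|x|^p}\big)^{1/p},\qquad \Pi x=x-\bar x\mathbf 1 .$$
Thus $\|x\|_p$ increases with $p$, and $\|x\|_\infty\le n^{1/p}\|x\|_p$. Let $\operatorname{osc}x=\max_{i,j}|x_i-x_j|$. For a signal written without its time argument, these quantities include a supremum over time.

The matrix $A$ is self-adjoint for this inner product, and $A^\dagger=\int_0^\infty e^{-tA}\Pi\,dt$ is its pseudoinverse. Fourier coefficients are $\hat g(\nu)=\frac1{2\pi}\int_0^{2\pi}g(t)e^{-\mathrm i\nu t}dt$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on the parameters $\mu,L,C,H,h,s$ introduced below.

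### 2.2 Swing Dynamics and Blended Dynamics

With $F_i=-f_i/M_i$ and $u_i=\xi_i/M_i$, the model of [1] under linearized flows is
$$\dot\theta=\omega,\qquad \dot\omega=u(t)-F(\omega)-A\theta, \tag{1}$$
where $F(\omega)_i=F_i(\omega_i)$. Its blended dynamics is $\dot\omega_b=\bar u-\overline{F(\omega_b\mathbf 1)}$, with $\omega_b(0)=\bar\omega(0)$. The *limiting coherence error* is
$$\mathrm{err}=\limsup_{t\to\infty}\max_i|\omega_i(t)-\omega_b(t)|.$$

Suppose that $F_i\in C^1$, $\mu\le F_i'\le L$ and $|\dot u_i|\le C$. Theorem 1 of [1] then gives
$$\mathrm{err}^2\le\frac{32n(1+L/\mu)^2C^2}{\mu^2}\cdot\frac{(\lambda_2+4L^2)^2}{\lambda_2^3}. \tag{2}$$

## 3 Problem Statement

Fix $0<\mu<L$ and $C,H,h>0$.

**Assumption 1.** For all $i$, all $t\in\mathbb R$ and all $k\ge0$, we have $|u_i^{(k)}(t)|\le C$.

By Bernstein's inequality, this holds for every signal with amplitude at most $C$ and spectrum in $[-1,1]$. Any other fixed bandwidth reduces to this one by rescaling time.

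**Assumption 2.** Each $F_i$ is Lipschitz, with $F_i(0)=0$ and $\mu\le F_i'\le L$ almost everywhere. All the curves belong to one of the following classes.

- $\mathcal F_s$, for an integer $s\ge1$: $F_i\in C^s$ and $|F_i^{(j)}|\le H$ for $2\le j\le s$.
- $\mathcal F_{\rm bv}$: the total variation of $F_i'$ is at most $H$.
- $\mathcal F_{\rm an}$: $F_i$ is holomorphic on $|\operatorname{Im}z|<h$, and $|F_i''|\le H$ there.
- $\mathcal F_{\rm lin}$: $F_i$ is linear.

The class $\mathcal F_1$ is that of [1]. For suitable parameters, $\mathcal F_{\rm bv}$ contains linear damping plus a droop with a dead band or saturation, and $\mathcal F_{\rm an}$ contains the curves simulated in [1].

For a class $\mathcal F_\bullet$, let $\mathcal E_\bullet(n,\lambda)$ be the supremum of $\mathrm{err}$ in (1). The supremum runs over all networks with $\sum_iM_i/\min_iM_i\le n$ and $\lambda_2\ge\lambda$, all admissible curves and disturbances, and all initial states. Our problem is to find its order.

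## 4 Construction of the Focusing Network

A nonlinear curve driven by a slow sinusoid produces weak high harmonics. The following network collects one such harmonic from a constant fraction of its buses and delivers it to a single bus.

**Definition 1 (Focusing chain).** Let $m\ge2$ be an integer and $\Omega>0$. Put $b_{-1}=b_{2m}=0$ and
$$b_0=1,\qquad b_k=m4^k\ \ (1\le k\le2m-3),\qquad b_k=m^24^k\ \ (k=2m-2,\,2m-1).$$
Take layers $V_0=\{o\},V_1,\dots,V_{2m}$ of buses with unit inertia, where $|V_k|=b_{k-1}+b_k$. Join every bus of $V_k$ to every bus of $V_{k+1}$ with weight $\Omega^2b_k/(|V_k||V_{k+1}|)$.

Every weighted degree equals $\Omega^2$, so $A=\Omega^2(I-P)$ with $P$ symmetric and stochastic. Let $\chi$ be the indicator of $V_{2m}$.

**Proposition 1.** *The chain has $N\le m^216^m$, $\bar\chi\ge3/8$ and $\lambda_2\ge\Omega^2/5$. For $0<\delta\le2/5$, the vector $y=\delta(\delta I+\mathrm iP)^{-1}\chi$ satisfies $|y_i|\le1$ on $V_{2m}$. Its entry $y_o$ is real, and*
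$$(-1)^my_o\ge\tfrac1{15}\,m4^me^{-7\delta m}.$$

The proof is in Appendix A. With damping $F_i(\omega)=d\omega$ and $\delta=d/\Omega$, the vector $y/d$ is the response to the input $\chi e^{\mathrm i\Omega t}$. Once $\Omega\gtrsim\log N$, the gain to bus $o$ is therefore at least of order $\sqrt N$.

## 5 Characterization of the Worst-Case Coherence Error

### 5.1 Results under Linearized Power Flows

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a constant $\Lambda$ such that the following statements hold for all sufficiently large $n$.*

1. *If $\lambda\ge\Lambda\ell^2$, then*
$$\mathcal E_s(n,\lambda)\asymp\frac{\ln n}{\lambda}+\frac{\sqrt n}{\lambda^{s/2}}.$$
2. *If $\Lambda\ell^2\le\lambda\le n^2/\Lambda$, then*
$$\mathcal E_{\rm bv}(n,\lambda)\asymp\frac{\sqrt n}{\lambda^{3/4}}.$$
3. *If $\lambda\ge\Lambda\ell^2$, then $\mathcal E_{\rm an}(n,\lambda)\asymp\ell/\lambda$. If $\lambda\le\ell^2/\Lambda$, then $\mathcal E_{\rm an}(n,\lambda)\ge n^{1/4}$.*
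4. *If $\lambda\ge\Lambda\ell$, then $\mathcal E_{\rm lin}(n,\lambda)\asymp\ell/\lambda$.*

*Each lower bound is attained with unit inertias, from every initial state, and holds for the spread $\limsup_{t\to\infty}\operatorname{osc}\omega(t)$. Apart from the term $\ell/\lambda$, each is attained with the same sinusoidal disturbance at every bus.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Since $\mathcal E_\bullet$ is nonincreasing in $\lambda$, the theorem has the following consequence.

**Corollary 3.** *In the setting of Theorem 2, fix a sufficiently small $\varepsilon>0$. As $n\to\infty$, the threshold $\inf\{\lambda:\mathcal E_\bullet(n,\lambda)\le\varepsilon\}$ has the following order, with constants that also depend on $\varepsilon$.*

| $\mathcal F_1$ | $\mathcal F_{\rm bv}$ | $\mathcal F_s$ | $\mathcal F_{\rm an}$ | $\mathcal F_{\rm lin}$ |
|---|---|---|---|---|
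| $n$ | $n^{2/3}$ | $n^{1/s}$ | $\log^2n$ | $\log n$ |

Three features deserve comment.

- **The bound (2) is sharp in $n$ and $\lambda$ jointly.** This is Part 1 with $s=1$. The lower bound concerns the spread, so no other scalar reduced model does better.
- **Analytic damping has an abrupt transition.** Changing $\lambda$ by a constant factor around $\log^2n$ takes the worst-case error from at least $n^{1/4}$ to $O(1/\log n)$. The example adds only a small multiple of a fixed $\tanh$ curve to linear damping.
- **Corners at different frequencies cooperate.** A corner produces harmonics of size $1/\lambda$ near frequency $\sqrt\lambda$. With about $\sqrt\lambda$ groups of buses whose corners are staggered, about $\sqrt\lambda$ harmonics arrive in phase. Each has gain $(n/\sqrt\lambda)^{1/2}$, which gives the exponent $3/4$.

### 5.2 Results under Nonlinear Power Flows

Now replace $(A\theta)_i$ in (1) by $M_i^{-1}\sum_jB_{ij}\sin(\theta_i-\theta_j)$.

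**Theorem 4.** *Let $\sigma=s/2$ for $\mathcal F_s$ and $\sigma=3/4$ for $\mathcal F_{\rm bv}$. Let $n$ be sufficiently large and $\lambda\ge n^{1/(2\sigma)}$. For $\mathcal F_{\rm bv}$, also let $\lambda\le n^2/\Lambda$.*

*There is a network with at most $n$ unit-inertia buses and $\lambda_2\ge\lambda$, satisfying Assumptions 1 and 2, that has a solution under sinusoidal flows with*
$$\mathrm{err}\gtrsim\sqrt n\,\lambda^{-\sigma},\qquad \sup_{t\ge0}\operatorname{osc}\theta(t)\lesssim\lambda^{-1/2}.$$

The proof is in Appendix D. Connectivity of order $n^{1/s}$ or $n^{2/3}$ thus remains necessary, even among solutions whose angle differences are uniformly small.

## 6 Conclusion

For band-limited disturbances and linearized flows, the smoothness of the damping curves determines how much connectivity guarantees coherence. The linear growth required by [1] is optimal under the assumptions made there, and it falls to $\log^2n$ for analytic curves. These are worst-case results over weighted networks, and a particular grid may do much better. Under sinusoidal flows we have proved only the polynomial lower bounds.

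## A Proof of Proposition 1

Since $b_k\ge4b_{k-1}$ for $1\le k\le 2m-1$, we have $N=2\sum b_k\le\frac83b_{2m-1}$. This gives the bounds on $N$ and $\bar\chi$.

The matrix $P$ annihilates vectors that sum to zero on each layer. For the spectral gap it therefore suffices to consider vectors with a constant value $x_k$ on each $V_k$. Subtract a constant so that $x_{2m}=0$. Put $S_0^2=\sum b_kx_k^2$ and $S_1^2=\sum b_kx_{k+1}^2$, so that $S_1\le S_0/2$. Then
$$\sum b_k(x_k-x_{k+1})^2\ge(S_0-S_1)^2\ge\tfrac14S_0^2\ge\tfrac15(S_0^2+S_1^2)=\tfrac15\sum|V_k|x_k^2 .$$
The last sum is at least $\sum|V_k|(x_k-\bar x)^2$. Hence $\lambda_2\ge\Omega^2/5$.

Define positive numbers by $a_0=1$ and
$$b_ka_{k+1}=b_{k-1}a_{k-1}+\delta|V_k|a_k\qquad(0\le k<2m).$$
Substitution shows that $y=\mathrm i^{k-2m}a_k/a_*$ on $V_k$, where $a_*=a_{2m}+a_{2m-1}/\delta$. In particular, $|y_i|\le1$ on $V_{2m}$ and $(-1)^my_o=1/a_*$.

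Let $z_k=2^ka_k$. Then $z_1=2\delta$ and, for $k\ge1$,
$$z_{k+1}\le\frac{4b_{k-1}}{b_k}z_{k-1}+\frac52\delta z_k. \tag{3}$$
The first coefficient equals $1/m$ for $k\in\{1,2m-2\}$ and equals $1$ otherwise. Thus $z_2\le1/m+5\delta^2$, and $\max(z_1,z_2)\le1/m+2\delta\le e^{2\delta m}/m$. Each further step multiplies the running maximum by at most $1+5\delta/2$. So $z_k\le Z:=e^{7\delta m}/m$ for all $k\ge1$.

Summing (3) along the odd indices gives $z_{2m-3}\le2\delta+\frac52\delta mZ\le\frac92\delta mZ$. The step $k=2m-2$ then gives $z_{2m-1}\le7\delta Z$. Consequently
$$a_*=4^{-m}(z_{2m}+2z_{2m-1}/\delta)\le15\cdot4^{-m}Z.\qquad\square$$

## B Proof of the Upper Bounds in Theorem 2

For each class we construct an approximate solution with small spread and then compare every true solution with it. Throughout, $\lambda\ge\max(1,L^2)$, $\ell\ge2$ and $\gamma=\mu/L$.

### B.1 Comparison Estimates

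**Lemma 5.** *For $2\le p<\infty$, we have $\|A^\dagger x\|_p\le(p/\lambda)\|x\|_p$. Also, $\|A^\dagger x\|_\infty\le(e\ell/\lambda)\|x\|_\infty$.*

*Proof.* The matrix $e^{-tA}$ is stochastic, so $e^{-tA}\Pi$ has norm at most $2$ for $p=\infty$. For $p=2$ its norm is at most $e^{-\lambda t}$. Riesz–Thorin interpolation gives the bound $2e^{-2\lambda t/p}$, which we integrate over $t$. For the second claim take $p=\ell$. $\square$

Call $(\vartheta,w)$ a *pair* if $\Pi\dot\vartheta=\Pi w$. Its *residual* is
$$r=\dot w-u+F(w)+A\vartheta.$$

**Lemma 6.** *Consider two pairs with residuals $r$ and $r'$, and put*
$$\mathcal D(t)^2=\|w(t)-w'(t)\|_2^2+\|A^{1/2}(\vartheta(t)-\vartheta'(t))\|_2^2 .$$
*For any continuous input $u$,*
$$\mathcal D(t)\le\sqrt3e^{-\mu t/6}\mathcal D(0)+3\int_0^te^{-\mu(t-\tau)/6}\|r(\tau)-r'(\tau)\|_2\,d\tau. \tag{4}$$
*Moreover, every solution of (1) satisfies*
$$\mathrm{err}\lesssim\|\Pi w\|_\infty+\sqrt n\,\sup_t\int_t^{t+1}\|r(\tau)\|_2\,d\tau. \tag{5}$$

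*Proof.* Let $v=w-w'$ and $\phi=\Pi(\vartheta-\vartheta')$. Then $\dot\phi=\Pi v$ and $\dot v=-D(t)v-A\phi+r-r'$, where $D(t)$ is diagonal with entries in $[\mu,L]$.

Put $V=\mathcal D^2+\mu\langle\phi,v\rangle$. At each time $L\|\phi\|_2\le\|A^{1/2}\phi\|_2$. Hence $\frac12\mathcal D^2\le V\le\frac32\mathcal D^2$ and, pointwise in time,
$$\begin{aligned}\dot V&=-2\langle v,Dv\rangle+\mu\|\Pi v\|_2^2-\mu\langle\phi,A\phi\rangle-\mu\langle\phi,Dv\rangle+\langle2v+\mu\phi,r-r'\rangle\\&\le-\tfrac\mu2\mathcal D^2+3\mathcal D\|r-r'\|_2 .\end{aligned}$$
Integrating the resulting inequality for $\sqrt V$ proves (4).

For (5), the difference $z=\bar\omega-\omega_b$ obeys
$$\dot z=-d(t)z-\overline{F(\omega)-F(\bar\omega\mathbf1)},\qquad d(t)\ge\mu .$$
Thus $\mathrm{err}\le(1+L/\mu)\limsup_t\|\Pi\omega(t)\|_\infty$. Now apply (4) with $r'=0$, together with $\|\cdot\|_\infty\le\sqrt n\|\cdot\|_2$. $\square$

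### B.2 Linear Curves

Let $\mathcal Rg(t)=\int_0^\infty e^{-L\tau}g(t-\tau)\,d\tau$, and define
$$\Phi(w)=\mathcal R\big(\overline{u+Lw-F(w)}\big)\mathbf1+A^\dagger\partial_t\big(u-F(w)-\dot w\big).$$
Write $\Delta=\Phi(w)-w$. Direct substitution shows that the pair $\big(A^\dagger(u-F(w)-\dot w),\,\Phi(w)\big)$ has residual
$$r=\Pi\dot\Delta-L\bar\Delta\mathbf1+F(w+\Delta)-F(w). \tag{6}$$

For linear $F$, use the complete norm $\sup_{k\ge0}\|w^{(k)}\|_\infty$. By Lemma 5, $\Phi$ has Lipschitz constant at most $1-\gamma+e\ell(L+1)/\lambda$. This is at most $1-\gamma/2$ when $\lambda\ge\Lambda\ell$.

Assumption 1 bounds $\Phi(0)$, so the fixed point has norm $O(1)$. Its residual vanishes, and Lemma 5 gives $\|\Pi w\|_\infty\lesssim\ell/\lambda$. The claim follows from (5).

### B.3 Analytic Curves

Decrease $h$ so that $Hh\le\mu/2$. On $|\operatorname{Im}z|<h$ we then have
$$|F_i'|\le2L,\qquad |L-F_i'|\le L(1-\gamma/2),\qquad |\operatorname{Im}(Lz-F_i(z))|\le L(1-\gamma/2)h .$$
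By Assumption 1, $u$ is entire. Choose $\rho\in(0,1]$ with $C(e^\rho-1)\le\mu h/4$. Then $|u_i|\le3C$ and $|\operatorname{Im}u_i|\le\mu h/4$ on $|\operatorname{Im}t|<\rho$.

Let $\kappa\le\gamma/(8L+8)$ be a small positive constant, and set
$$p_k=\max\Big(2,\frac{8\ell}{\gamma k}\Big),\qquad \eta_k=\sqrt{\frac{p_k}{\kappa\lambda}},\qquad J=\Big\lfloor\frac{\rho\sqrt{\kappa\lambda}}8\Big\rfloor .$$
If $\lambda\ge\Lambda\ell^2$ with $\Lambda$ large, then $J\ge8\ell/\gamma$. Hence
$$\sum_{k\le J}\eta_k\le\frac{\sqrt2J+2\sqrt{8\ell J/\gamma}}{\sqrt{\kappa\lambda}}\le\frac\rho2 .$$
Let $\Sigma_k$ be the strip $|\operatorname{Im}t|<\rho-\eta_1-\dots-\eta_k$, and put $[x]_k=\sup_{t\in\Sigma_k}\|x(t)\|_{p_k}$.

Iterate $w_0=0$ and $w_k=\Phi(w_{k-1})$, and write $\Delta_k=w_k-w_{k-1}$. We claim that, for $1\le k\le J$, the iterate $w_k$ is bounded and holomorphic on $\Sigma_k$, that $\|\operatorname{Im}w_k(t)\|_\infty<h$ there, and that
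$$[\Delta_k]_k\lesssim e^{-\gamma k/4},\qquad[\Pi\Delta_k]_k\lesssim\kappa e^{-\gamma k/4}. \tag{7}$$
The constants in (7) are independent of $\kappa$ and $k$.

Lemma 5 and Cauchy's estimates give $|\bar\Delta_1|\le3C/L$ and $[\Pi\Delta_1]_1\le3C\kappa$. Suppose the claim holds up to $k$. Then $|\bar\Delta_{k+1}|\le(1-\gamma/2)[\Delta_k]_k$. Since $p_{k+1}\le p_k$, we also have
$$[\Pi\Delta_{k+1}]_{k+1}\le\frac{p_{k+1}}\lambda\Big(\frac{2L}{\eta_{k+1}}+\frac2{\eta_{k+1}^2}\Big)[\Delta_k]_k\le(2L+2)\kappa[\Delta_k]_k .$$
Thus $[\Delta_{k+1}]_{k+1}\le(1-\gamma/4)[\Delta_k]_k$, which propagates (7).

The exponents satisfy $n^{1/p_k}\le e^{\gamma k/8}$. Summing (7) therefore gives, for each iterate on its strip,
$$\|w_k(t)\|_\infty\lesssim1,\qquad \|\Pi w_k(t)\|_\infty\lesssim\kappa .$$
Its imaginary part is at most $\gamma h/4+(1-\gamma/2)h+O(\kappa)$, which is less than $h$ for small $\kappa$. This closes the induction.

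On the real axis, Cauchy's estimates bound $\partial_t(u-F(w_{J-1})-\dot w_{J-1})$ by a constant in the maximum norm. Hence $\|\Pi w_J\|_\infty\lesssim\ell/\lambda$. By (6), (7) and Cauchy's estimates, the residual satisfies $\|r\|_2\lesssim e^{-\gamma J/4}$. Finally, $\sqrt n\,e^{-\gamma J/4}\le e^{-\gamma J/8}\lesssim1/\lambda$, so (5) proves the claim.

### B.4 Curves with $s$ Derivatives

Fix a smooth even kernel $\varphi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Let $S$ be convolution with $\Omega\varphi(\Omega t)$. Then
$$\|\partial_t^jSg\|_p\lesssim\Omega^j\|g\|_p\quad(0\le j\le3),\qquad\|(I-S)g\|_p\lesssim\Omega^{-s}\|g^{(s)}\|_p .$$
Take $\Omega=\kappa\sqrt\lambda\ge1$, with $\kappa$ a small constant. Define the linear operator
$$T(a,b)=\mathcal R(\overline{a+Lb})\mathbf1+A^\dagger(\partial_tSa-\partial_t^2Sb).$$
Let $2\le p\le4s$, and let $D(t)$ be diagonal with entries in $[\mu,L]$. For small $\kappa$, Lemma 5 gives
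$$\|T(-Db,b)\|_p\le\big(1-\gamma+O(\kappa^2)\big)\|b\|_p\le(1-\gamma/2)\|b\|_p,\qquad\|T(a,0)\|_p\lesssim\|a\|_p. \tag{8}$$

Hence $w\mapsto T(u-F(w),w)$ has a bounded continuous fixed point. With $g=u-F(w)$ and $x=\Pi w$, it satisfies
$$\dot{\bar w}=\bar g,\qquad x=A^\dagger(\partial_tSg-\partial_t^2Sx). \tag{9}$$
Thus $x$ is smooth, and by induction $w$ has $s+1$ bounded derivatives. We now bound them uniformly in $n$ and $\lambda$.

For $1\le j\le s$, differentiation gives
$$w^{(j)}=T\big(-F'(w)w^{(j)},w^{(j)}\big)+T(u^{(j)}-Q_j,0).$$
Here $Q_j$ is a fixed finite sum of terms $F^{(l)}(w)w^{(j_1)}\cdots w^{(j_l)}$, with $l\ge2$, all $j_i\ge1$ and $\sum j_i=j$. Apply (8) with $p=4s/j$, and apply Hölder's inequality to $Q_j$. Induction on $j$ yields
$$\|w^{(j)}\|_{4s/j}+\|g^{(j)}\|_{4s/j}\lesssim1 .$$

With the same $p$, (9) gives
$$\|x^{(j)}\|_p\lesssim(\Omega/\lambda)\|g^{(j)}\|_p+\kappa^2\|x^{(j)}\|_p,$$
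with a constant independent of $\kappa$. Absorbing the last term and then using (9) once more, we obtain
$$\|x^{(j)}\|_{4s/j}\lesssim\lambda^{-1/2},\qquad\|x^{(s+1)}\|_4\lesssim\lambda^{-1}(\Omega^2+\Omega^3\lambda^{-1/2})\lesssim1 .$$
The pair $(A^\dagger S(g-\dot x),w)$ has residual $r=-(I-S)(\Pi g-\dot x)$. Therefore $\|r\|_2\lesssim\lambda^{-s/2}$.

It remains to bound $x$. For $s=1$, (9) gives $\|x\|_\infty\le\sqrt n\|x\|_2\lesssim\sqrt n/\lambda$. For $s\ge2$, write
$$x=A^\dagger S\big(\dot u-F'(w)\dot{\bar w}\mathbf1\big)-A^\dagger S\big(F'(w)\dot x+\ddot x\big).$$
Apply Lemma 5 with $p=\infty$ to the first term and with $p=2s$ to the second:
$$\|x\|_\infty\lesssim\frac\ell\lambda+\frac{n^{1/(2s)}}{\lambda^{3/2}}=\frac\ell\lambda+\frac{(\sqrt n\,\lambda^{-s/2})^{1/s}}\lambda\lesssim\frac\ell\lambda+\frac{\sqrt n}{\lambda^{s/2}} .$$
In both cases (5) finishes the proof.

### B.5 Slopes of Bounded Variation

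The contraction $z\mapsto\mathcal R(\bar u+Lz-\overline{F(z\mathbf1)})$ provides a solution $\omega_*$ of the blended equation on $\mathbb R$. It satisfies $|\omega_*|+|\dot\omega_*|+|\ddot\omega_*|\lesssim1$ almost everywhere. Put $g=u-F(\omega_*\mathbf1)$. We claim that, for every unit interval $\mathcal I$,
$$|\dot g_i|\lesssim1,\qquad\int_{\mathcal I}|\ddot g_i|\lesssim1, \tag{10}$$
where $\ddot g_i$ is understood as a measure.

For smooth $F_i$, only the term $F_i''(\omega_*)\dot\omega_*^2$ needs attention. Let $\Gamma(z)=\int_0^z|F_i''|$, so that $|\Gamma|\le H$. Integration by parts gives
$$\int_{\mathcal I}|F_i''(\omega_*)|\dot\omega_*^2=\int_{\mathcal I}\dot\omega_*\,\partial_t\Gamma(\omega_*)\lesssim1 .$$
The general case follows by mollifying $F_i$ while keeping $\omega_*$ fixed.

Use $S$ from B.4 with $\Omega=\sqrt\lambda$. By (10) and the evenness of the kernel, $(I-S)g_i$ is $O(\Omega^{-1})$ pointwise and $O(\Omega^{-2})$ in $L^1(\mathcal I)$. Likewise, $S\ddot g_i$ is $O(\Omega)$ pointwise and $O(1)$ in $L^1(\mathcal I)$. Therefore
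$$\int_{\mathcal I}|(I-S)g_i|^2\lesssim\Omega^{-3},\qquad\int_{\mathcal I}|S\ddot g_i|^2\lesssim\Omega .$$

Take $\vartheta=A^\dagger Sg$ and $w=\omega_*\mathbf1+\dot\vartheta$, so that $\|\dot\vartheta\|_2\lesssim1/\lambda$. Since $\dot\omega_*=\bar g$, the residual is
$$r=-\Pi(I-S)g+A^\dagger S\ddot g+F(w)-F(\omega_*\mathbf1).$$
It follows that
$$\int_{\mathcal I}\|r(t)\|_2^2\,dt\lesssim\lambda^{-3/2}. \tag{11}$$
Now (5) gives $\mathrm{err}\lesssim\sqrt n\,\lambda^{-3/4}$. $\square$

## C Proof of the Lower Bounds in Theorem 2

### C.1 Reduction to a Linear Response

Put $d=(\mu+L)/2$ and $U=C/\sqrt{1+d^2}$. Let the functions $\psi_i$ be 1-Lipschitz with $\psi_i(0)=0$. For $0<\alpha\le\min(1,(L-\mu)/2)$, choose
$$F_i(\omega)=d\omega-\alpha\psi_i(\omega),\qquad u_i(t)=U(d\cos t-\sin t).$$
The slopes lie in $[\mu,L]$, and Assumption 1 holds.

Let $g_i(t)=\psi_i(U\cos t)$. By (4), the linear system
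$$\dot\phi=\Pi X,\qquad\dot X=g-dX-A\phi,\qquad\bar\phi=0$$
is exponentially stable. It therefore has a unique $2\pi$-periodic solution. Comparison with the zero pair and Fourier expansion give
$$\|X\|_2+\|A^{1/2}\phi\|_2\lesssim\|g\|_2,\qquad\Big(d+\mathrm i\nu+\frac A{\mathrm i\nu}\Big)\hat X(\nu)=\hat g(\nu)\quad(\nu\ne0). \tag{12}$$

Put $w=U\cos t\,\mathbf1+\alpha X$. In the nonlinear system, the pair $(\alpha\phi,w)$ has residual $r=\alpha(g-\psi(w))$, so $\|r\|_2\le\alpha^2\|X\|_2$. By (4), every solution satisfies
$$2\,\mathrm{err}\ge\limsup_{t\to\infty}\operatorname{osc}\omega(t)\ge\alpha\operatorname{osc}X-\frac{36}\mu\alpha^2\sqrt n\,\|X\|_2. \tag{13}$$

Except in C.4, we use the focusing chain with the largest $m$ such that $m^216^m\le n$. Then $m4^m\ge\sqrt n/6$ and $m\asymp\ell$.

Suppose that $\psi_i=\chi_i\psi$ and that $\Omega\gtrsim\ell$ is an integer. Write $g_*(t)=\psi(U\cos t)$. By (12), $\hat X(\Omega)=\hat g_*(\Omega)y/d$, where $y$ is the vector of Proposition 1 with $\delta=d/\Omega$. Here $\delta m\lesssim1$. Comparing bus $o$ with a bus of $V_{2m}$ gives, for large $n$,
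$$\operatorname{osc}X\gtrsim\sqrt n\,|\hat g_*(\Omega)|. \tag{14}$$

### C.2 Curves with $s$ Derivatives

Let $\Omega=\lceil\sqrt{5\lambda}\rceil$. Fix a nonzero smooth function $\zeta\ge0$ with compact support in $(0,1)$. Put
$$\psi(\omega)=c\,\Omega^{-s}\zeta(\omega/U)\cos\big(\Omega\arccos(\omega/U)\big),$$
extended by zero. For a small constant $c$, its derivatives of orders $1,\dots,s$ are bounded by one. Thus $F_i\in\mathcal F_s$ when $\alpha\le H$.

Since $g_*(t)=c\,\Omega^{-s}\zeta(\cos t)\cos\Omega t$, we have, for large $\Omega$,
$$\hat g_*(\Omega)=\frac{c\,\Omega^{-s}}{2\pi}\int_0^{2\pi}\zeta(\cos t)\cos^2\Omega t\,dt\gtrsim\Omega^{-s}.$$
By (12) and (14), $\|X\|_2\lesssim\lambda^{-s/2}$ and $\operatorname{osc}X\gtrsim\sqrt n\,\lambda^{-s/2}$. Taking a small constant $\alpha$ in (13) gives $\mathrm{err}\gtrsim\sqrt n\,\lambda^{-s/2}$.

### C.3 Analytic Curves

Take $\psi(\omega)=h\tanh(\omega/h)$. Its second derivative is bounded on $|\operatorname{Im}\omega|<h$, so $F_i\in\mathcal F_{\rm an}$ for small $\alpha$.

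Use the expansion
$$\tanh z=\sum_{k\ge1}\frac{2z}{z^2+x_k^2},\qquad x_k=(k-\tfrac12)\pi,$$
with $z=b\cos t$ and $b=U/h$. At an odd frequency $\Omega$, the $k$th term has Fourier coefficient
$$\frac{2(-1)^{(\Omega-1)/2}q_k^\Omega}{\sqrt{x_k^2+b^2}},\qquad q_k=\frac b{x_k+\sqrt{x_k^2+b^2}}\in(0,1).$$
All terms have the same sign, so $|\hat g_*(\Omega)|\gtrsim q_1^\Omega$.

Let $\Omega$ be the least positive odd integer with $q_1^\Omega\le n^{-1/10}$. Then $\Omega\asymp\ell$, so $\lambda_2\gtrsim\ell^2$. By (12) and (14), $\|X\|_2\lesssim1$ and $\operatorname{osc}X\gtrsim n^{2/5}$. In (13), take $\alpha$ to be a small constant multiple of $n^{-1/10}$. This gives $\mathrm{err}\gtrsim n^{3/10}$, which exceeds $n^{1/4}$ for large $n$.

### C.4 Dead Bands and Saturations

We take the product of the chain with a second graph, chosen so that a whole band of harmonics is focused.

**The second graph.** Let $\Omega=\lceil\sqrt{5\lambda}\rceil$ and $G=4\Omega$. For $j\in\mathbb Z_G$, put $t_j=2\pi j/G$. Define the real even sequence
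$$W_l=\frac1G\sum_{-G/2<k\le G/2}(G+|k|)^2e^{\mathrm ikt_l}.$$
Cyclically adjacent values of $(G+|k|)^2$ differ by at most $3G$. Parseval's identity therefore gives $\sum_l|1-e^{\mathrm it_l}|^2W_l^2\le9G^2$. Since $\sum_{l\ne0}|1-e^{\mathrm it_l}|^{-2}=(G^2-1)/12$, the Cauchy–Schwarz inequality gives $\sum_{l\ne0}|W_l|\le7G^2/8$. As $W_0\ge G^2$, we obtain
$$\tau:=W_0-\sum_{l\ne0}|W_l|-\Omega^2\ge\Omega^2 .$$

Take the vertex set $\mathbb Z_G\times\{\pm1\}$. For each $l\ne0$ with $W_l\neq0$, join $(j,\varsigma)$ to $(j+l,-\varsigma\operatorname{sgn}W_l)$ with weight $|W_l|$. Then add the weight $\tau/(2G)$ to every pair of vertices. This graph has spectral gap at least $\tau$ and weighted degrees $O(\lambda)$. Its Laplacian maps $\varsigma f(j)$ to
$$\varsigma\Big(\sum_lW_lf(j+l)-\Omega^2f(j)\Big).$$
Hence, for every integer $\nu\in[4\Omega,6\Omega]$, the vector $\varsigma\cos\nu t_j$ is an eigenvector with eigenvalue $\nu^2-\Omega^2$.

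**The network and its curves.** Form the Cartesian product of this graph with the chain, using the largest $m$ such that $2Gm^216^m\le n$. In the stated range of $\lambda$, we have $2\le m\le\ell$ and $m4^m\gtrsim\sqrt{n/\Omega}$. The product has $\lambda_2\ge\Omega^2/5\ge\lambda$.

At bus $(i,j,\varsigma)$ use the nonlinearity $\chi_i\,\varsigma\,\psi_j$, where
$$\psi_j(\omega)=\operatorname{sgn}(\cos t_j)\,|\sin t_j|\,\operatorname{sgn}(\omega)\big(|\omega|-U|\cos t_j|\big)_+ .$$
Each resulting curve has one slope inside a symmetric band and another outside it. It lies in $\mathcal F_{\rm bv}$ when $2\alpha\le H$.

The forcing $g$ satisfies (10), and $\bar g=0$. Apply the construction leading to (11) to the linear system of C.1, with $\omega_*=0$. By (4) and periodicity,
$$\|X\|_2+\|A^{1/2}(\phi-A^\dagger Sg)\|_2\lesssim\lambda^{-3/4}. \tag{15}$$

**The harmonics.** Let $g_j(t)=\psi_j(U\cos t)$. Its Fourier coefficients are real, and they vanish at even $\nu$.

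Put $t_j'=\arccos|\cos t_j|$. The derivative $\dot g_j$ jumps by $U\operatorname{sgn}(\cos t_j)\sin^2t_j$ at $\pm t_j'$, and by the opposite amount at $\pi\pm t_j'$. The remaining part of $\ddot g_j$ has uniformly bounded variation. For odd $\nu$, integration by parts gives
$$\hat g_j(\nu)=-\frac{2U}{\pi\nu^2}\sin^2t_j\cos\nu t_j+O(\nu^{-3}).$$

Since $G>4$, at most one of $2\nu\pm2$ is divisible by $G$. Expanding into cosines then shows that $G^{-1}\sum_j\sin^2t_j\cos^2\nu t_j\ge1/8$. Define
$$\beta_\nu=\frac1G\sum_j\hat g_j(\nu)\cos\nu t_j .$$
For $\nu\in[4\Omega,6\Omega]$, we thus have $\beta_\nu=0$ if $\nu$ is even and $-\beta_\nu\gtrsim\Omega^{-2}$ if $\nu$ is odd.

**Addition in phase.** Let $Y_j=\frac12(X_{(o,j,+)}-X_{(o,j,-)})$, so that $|Y_j(t)|\le\frac12\operatorname{osc}X$. Project the Fourier equation in (12) onto $\varsigma\cos\nu t_j$. On this subspace $A$ acts as $\nu^2-\Omega^2P$, so the operator in (12) becomes $d+\mathrm i(\Omega^2/\nu)P$. Therefore
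$$\frac1G\sum_j\hat Y_j(\nu)\cos\nu t_j=\frac{\beta_\nu}d\,y_o^{(\nu)},$$
where $y^{(\nu)}$ is the vector of Proposition 1 with $\delta=d\nu/\Omega^2\le6d/\Omega$. Since $\delta m\lesssim1$, we have $(-1)^my_o^{(\nu)}\gtrsim\sqrt{n/\Omega}$ throughout the band.

Put $k_\nu=(1-|\nu-5\Omega|/\Omega)_+$. The function $\sum_\nu k_\nu e^{\mathrm i\nu t}$ is a modulated Fejér kernel, and its modulus has mean one. Consequently
$$\Big|\sum_\nu k_\nu\hat Y_j(\nu)e^{\pm\mathrm i\nu t_j}\Big|\le\tfrac12\operatorname{osc}X.$$
Average over $j$ and over the two signs. All nonzero terms of the resulting sum have the same sign, so
$$\operatorname{osc}X\ge\frac2d\Big|\sum_\nu k_\nu\beta_\nu y_o^{(\nu)}\Big|\gtrsim\Omega\cdot\Omega^{-2}\sqrt{n/\Omega}\asymp\sqrt n\,\lambda^{-3/4}.$$
Combining this with (15) and taking a small constant $\alpha$ in (13) proves the bound.

### C.5 The Term $\ell/\lambda$

Use the chain of C.1 with $\Omega^2=5\lambda$. Take $F_i(\omega)=d\omega$, which belongs to every class, and $u=C(\mathbf1-\chi)\cos t$. The frequencies converge to $\operatorname{Re}(ve^{\mathrm it})$, where $v$ has a constant value $v_k$ on each layer and
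$$Av=\mathrm iC(\bar\chi\mathbf1-\chi)+(1-\mathrm id)\Pi v .$$

If $|1-\mathrm id|\,\|\Pi v\|_\infty>C/8$, then $\operatorname{osc}v\gtrsim1\gtrsim\ell/\lambda$.

Otherwise, $\bar\chi\ge3/8$ gives $\operatorname{Im}(Av)_i\ge C/4$ outside $V_{2m}$. For $k<2m$, summing over $V_0,\dots,V_k$ gives
$$\Omega^2b_k\operatorname{Im}(v_k-v_{k+1})\ge Cb_k/4 .$$
Hence $\operatorname{osc}v\ge mC/(2\Omega^2)\gtrsim\ell/\lambda$. This completes the proof of Theorem 2. $\square$

## D Proof of Theorem 4

Use the example of C.2 or C.4. Put $a=\lambda^{-\sigma}$, so that $\sqrt n\,a\le1$. In both cases,
$$\|X\|_2\lesssim a,\qquad\operatorname{osc}X\gtrsim\sqrt n\,a,\qquad\|\phi\|_\infty\lesssim\lambda^{-1/2},\qquad\|A^{1/2}\phi\|_2\lesssim a\lambda^{1/4}.$$
For C.2, the last two bounds follow from (12) and the inequality $\|\Pi x\|_\infty\le\sqrt{n/\lambda}\,\|A^{1/2}x\|_2$. For C.4, they follow from (15), the same inequality, and the bounds $\|A^\dagger Sg\|_\infty\lesssim\ell/\lambda$ and $\|A^{1/2}A^\dagger Sg\|_2\lesssim\lambda^{-1/2}$.

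Start the system with sinusoidal flows at $(\alpha\phi(0),w(0))$. Its solution is a pair for (1), with residual
$$r_i'=\sum_jB_{ij}\big(\theta_i-\theta_j-\sin(\theta_i-\theta_j)\big).$$
The weighted degrees are $O(\lambda)$. The inequality $|x-\sin x|\le|x|^3/6$ and the Cauchy–Schwarz inequality therefore give
$$\|r'(t)\|_2\lesssim\sqrt\lambda\,\|\Pi\theta(t)\|_\infty^2\,\|A^{1/2}\theta(t)\|_2 .$$

Let $\mathcal D$ be the distance from this solution to $(\alpha\phi,w)$, so that $\mathcal D(0)=0$. While $\mathcal D\le a$, we have $\|\Pi\theta(t)\|_\infty\lesssim\lambda^{-1/2}$ and hence $\|r'(t)\|_2\lesssim a\lambda^{-1/4}$. By (4),
$$\mathcal D(t)\lesssim(\alpha^2+\lambda^{-1/4})a,$$
with a constant independent of $\alpha$. For small $\alpha$ and large $n$, this bound is below $a/2$. By continuity, these estimates hold for all $t\ge0$.

Finally,
$$2\,\mathrm{err}\ge\alpha\operatorname{osc}X-2\sqrt n\sup_t\mathcal D(t).$$
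Fixing $\alpha$ small and then taking $n$ large makes the right-hand side at least a constant multiple of $\sqrt n\,a$. $\square$
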